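# Super-Resolution of Saturated Sources by Sparse Functional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Resolving $K$ sinusoids that are $S$ times closer than the Rayleigh limit amplifies noise by a power of $S$ that grows with $K$. We show that this growth disappears when the sources saturate before they are superposed. Under explicit conditions on the band and the amplitudes, a sparse functional program recovers hard-clipped sinusoids at arbitrarily small separation, and the "$L_0$-norm" of its solution counts them. Recovery is exact in the noiseless limit. For $K\le S$ and up to logarithmic factors, noise is amplified by $\sqrt K S^{3/2}$ and $KS^3$ random samples suffice. For a saturation whose $r$-th derivative is the first to jump, these quantities become $\sqrt K S^{r+1/2}$ and $KS^{2r+1}$. We prove that the first is optimal among all estimators and the second is optimal for the program, again up to logarithms. For smooth saturations, no exponent independent of $K$ is possible.

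**Index Terms**—Functional optimization, sparsity, nonlinear line spectral estimation, super-resolution, dual certificates.

## I. Introduction

Estimating closely spaced frequencies from a short record is a basic task in communications, radar, and array processing. Its difficulty is measured by the super-resolution factor $S$, the ratio between the Rayleigh length and the smallest frequency separation. When $S$ is below a constant, convex programs recover sums of sinusoids exactly [1], [2] and stably [3]. For large $S$, however, a cluster of $K$ sinusoids can be located in the worst case only if the noise level is of order $S^{-(2K-1)}$ or less, whichever estimator is used [4]–[6]. Positivity removes the separation requirement from convex methods, but the same exponent governs their support recovery [7].

Physical sources are often not sinusoidal, because the hardware that emits them saturates. Chamon, Eldar, and Ribeiro [8] proposed to estimate such sources with a *sparse functional program* (SFP), which minimizes the support measure of a function that enters the model nonlinearly. They proved that SFPs have no duality gap and obtained good numerical results for clipped sinusoids. They left open whether the solution identifies the sources. General recovery theories for continuous dictionaries [9], [10] do not settle this question below the Rayleigh limit. They require the active atoms to be weakly correlated, whereas two clipped sinusoids at nearby frequencies can be almost collinear.

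There are reasons to expect that saturation helps. In microscopy, the harmonics of a known saturated illumination pattern extend the passband [11], [12]. In deconvolution, kernels of finite smoothness allow faster rates than analytic ones [13], and this carries over to convex estimation of mixtures [14]. Piecewise polynomial signals can be reduced to spike trains by differentiation [15]. These works rely on a known illumination or a convolution structure. Here the unknown frequencies dilate the waveform, the unknown amplitudes change its shape, and the samples may be too sparse to reveal any individual singularity.

In this work, we prove that the cost of resolving saturated sources is set by the smoothness of the saturation. After stating the model and the SFP (Section II), we show that the SFP counts and locates the sources at any separation, from equispaced or random samples (Theorem 1). We deduce exact recovery and a polynomial-size implementation (Section III-B). We then show that the noise amplification and the number of random samples are optimal (Theorem 2), and that a singularity is needed (Proposition 2). For hard clipping, fixed $K$, and noise level $\sigma$, the resolvable separation is of order $\sigma^{2/3}$ Rayleigh lengths. For linear sources it is $\sigma^{1/(2K-1)}$.

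We write vectors and matrices in boldface, $j=\sqrt{-1}$, $\mathfrak m$ for the Lebesgue measure, $\mathbb I$ for the indicator function, and $\|X\|_{L_0}=\mathfrak m(\operatorname{supp}X)$. Unmarked norms are Euclidean. The constants $c,C>0$ and those implied by $O(\cdot)$ may change from line to line. They depend only on the quantities $\rho,\lambda,\kappa,\Gamma$ introduced next.

## II. Saturated Sources and Sparse Functional Programs

### A. Saturated sources

The *saturation of order $1$* is the hard clipper $\rho(u)=\max(-1,\min(u,1))$. A *saturation of order $r\ge2$* is an odd, nondecreasing function $\rho\in C^{r-1}(\mathbb R)$ whose restrictions to $[-1,1]$ and $[1,\infty)$ are $C^\infty$ and for which
$$\gamma=\rho^{(r)}(1^+)-\rho^{(r)}(1^-)\neq0 .$$
The hard clipper has $\gamma=-1$. The cubic soft clipper, equal to $(3u-u^3)/2$ on $[-1,1]$ and to $\pm1$ outside, has order $2$.

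We normalize the observation window to $\mathcal T=[-1/2,1/2]$, so that the Rayleigh length is $1$. Frequencies lie in $\Omega=[f_0,f_0+W]$ with $W\ge1$, and complex amplitudes have modulus at most $\Gamma>1$. For $\theta=(x,f)$ in $\Theta=\{|x|\le\Gamma\}\times\Omega$, define
$$u_\theta(t)=\operatorname{Re}\big[xe^{j2\pi ft}\big],\qquad \psi_\theta(t)=\rho[u_\theta(t)] .$$
We observe, at times $t_1,\dots,t_p\in\mathcal T$,
$$y_i=\sum_{k=1}^K\psi_{\theta_k}(t_i)+n_i,\qquad \|\mathbf n\|\le\sqrt p\,\sigma . \tag{1}$$
The saturation is known. The number $K$ and the parameters $\theta_k=(x_k,f_k)$ are unknown, and the noise is otherwise arbitrary.

### B. The sparse functional program

For $\lambda>0$, $\kappa\ge0$, and $B>0$, consider
$$
\begin{aligned}
\underset{X:\Omega\to\mathbb C}{\text{minimize}}\quad&\int_\Omega\big(|X(\varphi)|^2+\kappa|X(\varphi)|\big)\,d\varphi+\lambda\|X\|_{L_0}\\
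\text{subject to}\quad&\|\mathbf y-\hat{\mathbf y}\|\le2\sqrt p\,\sigma,\qquad |X|\le\Gamma\ \text{a.e.},\\
&\hat y_i=B\int_\Omega\psi_{(X(\varphi),\varphi)}(t_i)\,d\varphi .
\end{aligned}\tag{P}
$$
For $\kappa=0$, this is the spectral estimator of [8, Sec. V-A] with quadratic shrinkage, phases, and an amplitude bound. A source is represented by a bump of height $x_k$ and width $1/B$. We call $X$ a *solution* if it is feasible and its objective is within $\sigma/B$ of the infimum.

A bump of modulus $a$ costs $\ell(a)/B$, where
$$\ell(a)=\lambda+\kappa a+a^2 .$$
Its singularities have size proportional to $s(a)^r$, where $s(a)=\sqrt{\max(a^2-1,0)}$. We call $a\le\Gamma$ *admissible* if it produces singularities at nearly the best price:
$$\frac{s(a)^r}{\ell(a)}\ge\frac35\,\max_{0\le a'\le\Gamma}\frac{s(a')^r}{\ell(a')} . \tag{2}$$
For $S\ge1$, the sources are *$S$-admissible* if every $a_k=|x_k|$ is admissible and $|f_k-f_l|\ge1/S$ for $k\ne l$. Their phases are unrestricted.

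**Example 1.** Let $r=1$. If $\kappa=0$, the ratio in (2) is $s/(1+\lambda+s^2)$. Hence $a\le\Gamma$ is admissible whenever $s(a)/\sqrt{1+\lambda}\in[1/3,3]$. If $\kappa=10(\lambda+\Gamma)$, the ratio never exceeds $1/\kappa$ and is at least $0.6/\kappa$ on $[4/3,\Gamma]$. This whole interval is then admissible, so any dynamic range can be accommodated.

## III. Recovery and Its Implications

### A. Recovery of saturated sources

The following theorem is our main result.

**Theorem 1.** *Let $\rho$ be a saturation of order $r$. There is a constant $C_0=C_0(\rho,\lambda,\kappa,\Gamma)$ with the following property. Let the sources be $S$-admissible, put $M=K+S\log(2K)$, and suppose that $f_0\ge C_0KW$. Assume one of the following:*

- *(U) $t_i=-\frac12+\frac{i-1}{p-1}$ and $p\ge C_0Mf_0$.*
- *(R) The $t_i$ are independent and uniform on $\mathcal T$, and $p\ge C_0KM^{2r+1}\log(2K)\log(MW/\delta)$ for some $\delta\in(0,1)$.*

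*Then the following holds surely under (U), and with probability at least $1-\delta$ under (R). For all $\sigma>0$, all noise vectors as in (1), and all $B\ge\max(4S,C_0K/\sigma)$, every solution $X$ of (P) satisfies*
$$\big|B\|X\|_{L_0}-K\big|\le E,\qquad \max_k\big|B\,\mathfrak m(\mathcal B_k)-1\big|\le E, \tag{3}$$
$$B\,\mathfrak m\Big(\operatorname{supp}X\setminus\bigcup_k\mathcal B_k\Big)+B\sum_k\int_{\mathcal B_k}\big(|X(\varphi)-x_k|^2+|\varphi-f_k|^2\big)\,d\varphi\le E, \tag{4}$$
*where $\mathcal B_k=\{\varphi\in\operatorname{supp}X:|\varphi-f_k|\le1/(4S)\}$ and*
$$E=C_0\sqrt K\,M^{r+1/2}\,\sigma .$$

If $E<1/2$, rounding $B\|X\|_{L_0}$ gives $K$. Each source then has its own bump, and the mean of $(X(\varphi),\varphi)$ over that bump is within $\sqrt{2E}$ of $\theta_k$. All the sources may lie within one Rayleigh length. The condition $f_0\ge C_0KW$ bounds the relative bandwidth and does not involve $S$. Under (R), the number of samples does not depend on $f_0$, so consecutive samples may be many periods apart.

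*Proof of Theorem 1.* We use a dual certificate and split the error into near and far parts, as is customary in super-resolution [3]. The certificate is supplied by the following lemma.

**Lemma 1.** *Under the hypotheses of Theorem 1, there are constants $\varepsilon,c,C>0$ and sets $\mathcal N_k\ni\theta_k$, contained in $\{|f-f_k|\le1/(4S)\}$, with the following property. Put $d(\theta)=\|\theta-\theta_k\|^2$ on $\mathcal N_k$ and $d(\theta)=1$ outside these sets. Fix $\mathbf w\in[-1,1]^K$. Surely under (U), and with probability at least $1-\delta/(5K)$ under (R), there is $\boldsymbol\mu\in\mathbb R^p$ with $\|\boldsymbol\mu\|^2\le CKM^{2r+1}/p$ such that $q(\theta)=\sum_i\mu_i\psi_\theta(t_i)$ obeys*
$$q(\theta)\le\ell(|x|)+\varepsilon\sum_kw_k\,\mathbb I(\theta\in\mathcal N_k)-c\,d(\theta),\qquad\theta\in\Theta, \tag{5}$$
*with equality at every $\theta_k$.*

*Proof.* See the Appendix. ∎

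Let $X_0$ equal $x_k$ on an interval of $\Omega$ of length $1/B$ containing $f_k$, for each $k$, and vanish elsewhere. These intervals are disjoint. Since $\psi_\theta(t)$ is $C$-Lipschitz in $\theta$ for $t\in\mathcal T$, the function $X_0$ reproduces each noiseless sample to within $CK/B\le\sigma$. It is therefore feasible, with objective $B^{-1}\sum_k\ell(a_k)$.

Let $\nu$ be the image of $B\mathfrak m$, restricted to $\operatorname{supp}X$, under $\varphi\mapsto(X(\varphi),\varphi)$. Write $\boldsymbol\psi_\theta=(\psi_\theta(t_i))_i$. Comparison with $X_0$ and feasibility of $X$ give
$$\int\ell(|x|)\,d\nu\le\sum_k\ell(a_k)+\sigma,\qquad\Big\|\int\boldsymbol\psi_\theta\,d\nu-\sum_k\boldsymbol\psi_{\theta_k}\Big\|\le3\sqrt p\,\sigma . \tag{6}$$
Integrating (5) against $\nu$, and using (6) and the equalities at the $\theta_k$, we obtain
$$c\int d(\theta)\,d\nu+\varepsilon\sum_kw_k\big[1-\nu(\mathcal N_k)\big]\le\sigma+3\sqrt p\,\sigma\|\boldsymbol\mu\| .$$
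Take for $\mathbf w$ the zero vector, plus or minus the all-ones vector, and plus or minus each coordinate vector. These are at most $5K$ choices, and they yield
$$\int d(\theta)\,d\nu+\Big|\sum_k\nu(\mathcal N_k)-K\Big|+\max_k|\nu(\mathcal N_k)-1|\le C\sqrt K\,M^{r+1/2}\sigma . \tag{7}$$
The first term bounds the mass of $\nu$ outside the $\mathcal N_k$. The integrand in (4) is at most $4\Gamma^2+1$, so (3) and (4) follow. ∎

### B. Exact recovery and computation

The derivation of (7) applies to every nonnegative measure satisfying (6), including when $\sigma=0$. This has two consequences.

**Proposition 1.** *Under the hypotheses of Theorem 1, and with the same probability:*

*(i) For noiseless data, $\sum_k\delta_{\theta_k}$ is the unique minimizer of $\int\ell(|x|)\,d\nu$ among nonnegative measures on $\Theta$ with $\int\boldsymbol\psi_\theta\,d\nu=\mathbf y$. With the samples fixed, the measures induced by solutions of (P) converge weakly to it as $\sigma\to0$.*

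*(ii) For $0<\sigma\le1$, a measure satisfying (7) can be obtained from a second-order cone program in $O(WK^3/\sigma^3)$ variables.*

*Proof.* With $\sigma=0$, (7) forces $\nu=\sum_k\delta_{\theta_k}$. Letting $\sigma\to0$ in (7) gives the convergence. For (ii), minimize $\int\ell(|x|)\,d\nu$ over nonnegative measures on a grid of $\Theta$ of mesh $c\sigma/K$, subject to the fit constraint of (P). Rounding the sources to the grid gives a feasible point of cost at most $\sum_k\ell(a_k)+\sigma$. The minimizer therefore satisfies (6). ∎

Only upper bounds on $K$ and $S$ are needed to choose the mesh and $B$.

## IV. Limits of Super-Resolution

We now show that the powers of $K$ and $S$ in the noise amplification and in (R) cannot be improved when $S\gtrsim K$. In that regime, $M=O(S\log 2K)$.

**Theorem 2.** *Let $\rho$ have order $r$, let $K$ be a multiple of $2r+2$, and let $S\ge CK$.*

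*(i) For any sampling times and any $\sigma\ge C\sqrt K\,S^{-r-1/2}$, the data $\mathbf y=\mathbf 0$ arise from (1) with $K$ sources that are $S$-admissible.*

*(ii) Suppose that the $t_i$ are independent and uniform, $p\le cKS^{2r+1}$, and $W\ge16p^2$. There are $K$ fixed $S$-admissible sources for which, with probability at least $1/2$, the SFP fails on noiseless data. That is, for each $\sigma\in(0,\lambda/4]$ and all large $B$, every solution has $B\|X\|_{L_0}\le K/2$.*

The data in (i) also arise from no sources at all, so any estimator of their number errs by at least $K/2$ in one of the two cases. An error bound of the form $A\sigma$ thus requires $A\ge c\sqrt K\,S^{r+1/2}$. For fixed $K$, this matches (3) up to a constant.

*Proof.* We use the classical device of two sets with equal power sums. Take a monic polynomial with $m$ distinct real roots $\eta_i$, and subtract a small constant to obtain $m$ other real roots $\eta_i'$. By Newton's identities, the two sets have the same power sums up to order $m-1$. After an affine change of variable, the $2m$ numbers are $1$-separated and lie in $[0,A_m-1]$ for some $A_m$.

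Fix an admissible $a$ and let $P(\vartheta)=\rho(a\cos\vartheta)$. A *block* consists of the sources $(ae^{j\phi},f+\eta_i/S)$ and $(-ae^{j\phi},f+\eta'_i/S)$. With $\vartheta=2\pi ft+\phi$, its signal is
$$Y(t)=\sum_{i=1}^m\big[P(\vartheta+2\pi t\eta_i/S)-P(\vartheta+2\pi t\eta_i'/S)\big]. \tag{8}$$
Take $m=r+1$. Since $P^{(r-1)}$ is Lipschitz, Taylor's theorem gives $Y(t)=O(S^{-r})$. It gives $Y(t)=O(S^{-r-1})$ unless $\vartheta$ is within $O(1/S)$ of a singularity of $P$. Hence, for uniformly random $\phi$, each $Y(t)$ has mean zero and variance $O(S^{-2r-1})$.

Place $K/(2m)$ blocks at $f=f_0,\,f_0+A_m/S,\dots$, with independent phases. They fit in $\Omega$ because $S\ge CK$. The noiseless samples satisfy
$$\mathbb E\|\mathbf y\|^2\le CpKS^{-2r-1}. \tag{9}$$
Some choice of phases satisfies this bound, and the noise can then cancel the signal. This proves (i).

For (ii), fix phases for which (9) holds in expectation over the times. Let $Q_{il}=W^{-1}\int_\Omega e^{j2\pi f(t_i-t_l)}df$. The density of $t_i-t_l$ is at most $1$ for $i\ne l$, so Plancherel's theorem gives $\mathbb E|Q_{il}|^2\le1/W$. By Markov's inequality, with probability at least $1/2$,
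$$\|\mathbf Q-\mathbf I\|_F\le1/2\quad\text{and}\quad\|\mathbf y\|^2\le CpKS^{-2r-1}.$$
On this event, $Z(f)=\sum_l[\mathbf Q^{-1}\mathbf y]_l\,e^{-j2\pi ft_l}$ satisfies
$$\frac1W\int_\Omega Z(f)e^{j2\pi ft_i}df=y_i,\qquad\frac1W\int_\Omega|Z|^2\le2\|\mathbf y\|^2 .$$

The function $P$ has mean zero, and $P_1=\frac1{2\pi}\int_0^{2\pi} P(\vartheta)\cos\vartheta\,d\vartheta>0$. Put on the atoms $(ae^{j\phi},f)$ the nonnegative density
$$\frac{|Z(f)|+\operatorname{Re}[Z(f)e^{-j\phi}]}{2\pi P_1W}.$$
This measure reproduces $\mathbf y$. Its cost is at most $C\|\mathbf y\|$, which is at most $\lambda K/4$ by the bound on $p$. Approximate it by finitely many atoms at distinct frequencies, and replace an atom of mass $b$ by a bump of width $b/B$. For large $B$, this gives a feasible function with objective at most $\lambda K/(4B)$. Every solution therefore has $\lambda B\|X\|_{L_0}\le\lambda K/4+\sigma\le\lambda K/2$. ∎

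The same blocks show that the singularity of $\rho$ is responsible for the bounded exponent.

**Proposition 2.** *Let $\rho$ be odd and $C^\infty$, for instance the identity or $\tanh$, and fix $a>0$. For every even $K$ and all large $S$, there are $K$ sources of modulus $a$ and separation at least $1/S$ whose sum is bounded on $\mathcal T$ by $C_{K,a}S^{-K/2}$.*

*Proof.* Apply Taylor's theorem to (8) with $m=K/2$. ∎

## V. Conclusion

We showed that sparse functional programs identify saturated sources arbitrarily far below the Rayleigh limit. The noise exponent $r+1/2$ depends only on the order of the saturation and is optimal.

The guarantees require a known saturation, admissible amplitudes, and relative bandwidth $O(1/K)$. They do not cover the full-band, Nyquist-rate experiments of [8], in which harmonics alias into the dictionary. The lower bounds concern worst-case noise and $K\lesssim S$. Wide bands, optimal rates for random noise, and the sample complexity for $K\gg S$ remain open.

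## Appendix: Proof of Lemma 1

The certificate tests for singularities in short intervals around those of the sources. An atom far from every source matches at most about half of these tests, or matches them off center.

Let $\varepsilon>0$ be small. In this appendix, $c$, $C$, and $O(\cdot)$ do not depend on $\varepsilon$. We fix $\varepsilon$ at the end and choose $C_0$ afterwards. Put
$$h=\varepsilon^2/M$$
and assume that $f_0\ge KW/\varepsilon$. Then $Kh\le\varepsilon^2$, and any two frequencies in $\Omega$ have ratio $1+O(\varepsilon)$.

### A. Kinks and cells

Write $x=ae^{j\phi}$, $\omega=2\pi f$, and $s=s(a)$, with a subscript $k$ for the sources. For $a>1$, let $\alpha=\arccos(1/a)$. The *kinks* of $\theta$ are the times $\xi\in\mathbb R$ with
$$\omega\xi+\phi=n\pi-\iota\alpha,\qquad n\in\mathbb Z,\quad\iota=\pm1 . \tag{10}$$
Such a kink has *direction* $\iota$ and *sign* $\varsigma=(-1)^n$. At it, $\varsigma u_\theta$ crosses $1$ with slope $\iota\omega s$. The two kinks with the same $n$ bound a *saturation interval* of sign $\varsigma$. Kinks of one direction form a progression with step $1/(2f)$. Atoms with $a\le1$ are smooth and have no kinks. Admissibility gives $c\le\alpha_k\le\arccos(1/\Gamma)$.

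**Lemma 2.** *Let $\theta,\theta'\in\Theta$ and $\Delta=|f-f'|>0$. At most $Cf_0(h+h/\Delta+W/f_0)$ kinks of $\theta$ in $\mathcal T$ lie within $h/f_0$ of a kink of $\theta'$.*

*Proof.* Fix a direction for each atom, and a kink $\xi'$ of $\theta'$ with its chosen direction. Let $\xi$ run through the chosen kinks of $\theta$ in $\mathcal T$. The numbers $2f'(\xi-\xi')$ are congruent modulo $1$ to a progression with step $\pm\Delta/f$ and length at most $2\Delta$. A close pair requires a term within $4h$ of an integer. At most $2\Delta+2$ integers are relevant, and each accounts for at most $8hf/\Delta+1$ terms. ∎

If $f_k$ is a source frequency nearest to $f$, separation gives $\sum_{l\neq k}|f-f_l|^{-1}\le CS\log(2K)$. Summing Lemma 2 over $l\ne k$ yields:

> $(\ast)$ Only $O(\varepsilon f_0)$ kinks of $\theta$ in $\mathcal T$ lie within $h/f_0$ of a kink of a source $l\ne k$.

The *cell* of a kink $\xi$ of source $k$ is the interval
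$$t(v)=\xi+\iota hv/\omega_k,\qquad|v|\le1 .$$
Its *core* is the part $|v|<1/2$. Cells of the same source are at least $c/f_0$ apart.

Let $\Xi_k$ be the set of kinks of source $k$ whose cells lie in $\mathcal T$ and meet no other cell. By $(\ast)$, it omits only $O(\varepsilon f_0)$ of that source's kinks in $\mathcal T$. Hence $|\Xi_k|=4f_k(1+O(\varepsilon))$. Moreover, the average over $\Xi_k$ of a fixed polynomial in $(\xi,\iota)$ is within $O(\varepsilon)$ of its mean under the uniform law on $\mathcal T\times\{\pm1\}$. Let $\mathcal O$ be the union of the cells of $\Xi_1,\dots,\Xi_K$ with their cores removed.

Near $\theta_k$, use the coordinates
$$\mathbf z=\frac{\omega_k}{h\omega}\,(\alpha_k-\alpha,\ \phi_k-\phi,\ \omega_k-\omega),$$
and define $\mathcal N_k=\{\|\mathbf z\|\le1/4\}\subset\mathbb C\times\mathbb R$. On this set, the derivatives of $\theta$ with respect to $\mathbf z$ are $O(h)$, so $\|\theta-\theta_k\|\le Ch\|\mathbf z\|$. In particular, $|f-f_k|\le1/(4S)$.

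Subtracting two instances of (10) shows that the kink of $\theta$ with the same $(n,\iota)$ as $\xi$ lies exactly at
$$v=\mathbf b_\xi^T\mathbf z,\qquad\mathbf b_\xi=(1,\iota,\iota\xi). \tag{11}$$
Since $\|\mathbf b_\xi\|\le\sqrt3$ for $|\xi|\le1$, all kinks in $\mathcal T$ of an atom $\theta\in\mathcal N_k$ lie in cores of source $k$. For $t\in\mathcal T$ outside those cores, $u_\theta(t)$ therefore stays in one smooth piece of $\rho$ as $\theta$ ranges over $\mathcal N_k$. This applies on $\mathcal O$ and on the cells of $\Xi_l$, $l\neq k$.

### B. Functionals that detect kinks

A *profile* is a function $H\in C^{r-1}$, supported in $(-1,1)$, whose distributional derivative of order $r+1$ is a finite measure $dH^{(r)}$. For $\xi\in\Xi_k$, define
$$L_{\xi,H}(F)=\frac{(-1)^{r+1}\varsigma}{\gamma(hs_k)^r}\int F(t(v))\,dH^{(r)}(v). \tag{12}$$
Consider a kink of $\theta$ in this cell, with position $v'$, direction $\iota'$, and sign $\varsigma'$. There, $\partial_v^r\psi_\theta$ jumps by $\varsigma'(\iota\iota')^{r+1}\gamma(hs\omega/\omega_k)^r$. Away from kinks, $\partial_v^{r+1}\psi_\theta=O(h^{r+1})$. Integration by parts gives
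$$L_{\xi,H}(\psi_\theta)=\Big(\frac{s\omega}{s_k\omega_k}\Big)^{r}\sum\varsigma\varsigma'(\iota\iota')^{r+1}H(v')+h\int H(v)V_\theta(v)\,dv . \tag{13}$$
The sum runs over the kinks of $\theta$ in the cell. Off the kinks, $V_\theta(v)$ is smooth in $(\theta,v)$, and it and its derivatives of each fixed order are $O(1)$.

Next, define a vector $\boldsymbol\Phi_k$ of test functions whose first entry is $\psi_{\theta_k}$, together with vectors $\mathbf g_\xi$ for $\xi\in\Xi_k$.

- If $r\ge2$, the other entries are those of $\nabla_{\mathbf z}\psi_\theta$ at $\mathbf z=\mathbf 0$, and $\mathbf g_\xi=\mathbf b_\xi$.
- If $r=1$, the other entries are the real and imaginary parts of $hx_kt^me^{j\omega_kt}\,\mathbb I(|u_{\theta_k}(t)|<1)$ for $m=0,1,2$, and $\mathbf g_\xi=(-\xi^m/s_k,\ \iota\xi^m)_{m=0,1,2}$.

The entries of $\mathbf g_\xi$ are linearly independent functions on $\mathcal T\times\{\pm1\}$. Thus the average $\mathbf G_k$ of $\mathbf g_\xi\mathbf g_\xi^T$ over $\Xi_k$ satisfies $\mathbf G_k\succeq c\mathbf I$. For a functional $L$, write $\Phi(L)=(L(\boldsymbol\Phi_k))_k$. This vector has at most $7K$ entries.

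Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-0.6,0.6]$ and vanishes outside $[-0.9,0.9]$. We use functionals of the form $\sum_k|\Xi_k|^{-1}\sum_{\xi\in\Xi_k}L_{\xi,H_\xi}$. The main functional $L_\star$ has profiles
$$H_\xi=\ell(a_k)H_0,\qquad H_0(v)=(1-v^2)\chi(v).$$
For a vector $\mathbf e=(e_k,\mathbf e'_k)_k$ indexed like $\Phi$, the correction $L_{\mathbf e}$ has profiles
$$H_\xi(v)=\big(e_k+v\,\mathbf g_\xi^T\mathbf G_k^{-1}\mathbf e'_k\big)\chi(v).$$
It is linear in $\mathbf e$, so we normalize $\|\mathbf e\|_\infty\le1$ when estimating profiles.

Under (U), the samples have spacing $\tau=\omega_k/(h(p-1))\le\varepsilon$ in the variable $v$. In this case we replace each profile by its spline quasi-interpolant of degree $r$ with simple knots at the samples. This is a linear operator that is bounded in the supremum norm, acts locally within distance $O(\tau)$, and reproduces polynomials of degree $r$ [16]. For $r=1$ we use linear interpolation. Comparison with local Taylor polynomials shows that the approximation error is $O(\tau^{r+1})$ and that the jumps of the $r$-th derivative are $O(\tau)$.

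Under either sampling scheme, the profiles and the total variations of $dH^{(r)}$ are $O(1)$. On the cores:

- The correction profiles are the affine functions written above.
- If $r\ge2$, the main profile equals $\ell(a_k)(1-v^2)$.
- If $r=1$, the main profile is concave, with $H(0)=\ell(a_k)+O(\varepsilon)$ and $H'(0^-)=O(\varepsilon)$.

Consequently $L_{\mathbf e}$ is supported on $\mathcal O$, and so is $L_\star$ if $r\ge2$. If $r=1$, then $\gamma=-1$, and (12) shows that $L_\star$ has sign $\varsigma$ on the core of a kink of sign $\varsigma$.

### C. Interpolation conditions

Let $r\ge2$ and $\theta\in\mathcal N_k$. By (11) and (13), in the $C^2$ norm with respect to $\mathbf z$,
$$L_{\xi,H}(\psi_\theta)=\begin{cases}H(\mathbf b_\xi^T\mathbf z)+O(h),&\xi\in\Xi_k,\\ O(h),&\xi\in\Xi_l,\ l\ne k.\end{cases} \tag{14}$$
To differentiate the remainder in the first case, split its integral at $v=\mathbf b_\xi^T\mathbf z$. This point lies in the core, where $H$ is a polynomial with bounded coefficients.

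For every $r$, we claim that
$$L_{\xi,H}(\boldsymbol\Phi_k)=\begin{cases}\big(H(0),\,H'(0^-)\mathbf g_\xi\big)+O(h),&\xi\in\Xi_k,\\ O(h),&\xi\in\Xi_l,\ l\neq k.\end{cases} \tag{15}$$
For $r\ge2$, this follows from (14). For $r=1$, the first entry follows from (13). For the other entries, note that on the cell of $\xi\in\Xi_k$ the indicator equals $\mathbb I(v<0)$ and
$$x_kt^me^{j\omega_kt}=\varsigma\xi^m(1-j\iota s_k)+O(h).$$
Now use (12) and $\int_{v<0}dH'=H'(0^-)$. On the cells of $\Xi_l$ these entries are smooth, and integration by parts gives $O(h)$.

Let $\mathcal F$ consist of the atoms $\psi_\theta$ with $\theta\in\Theta$ and the entries of all $\boldsymbol\Phi_k$. If $r\ge2$, also include the entries of $\mathbb I(t\in\mathcal O)\nabla^2_{\mathbf z}\psi_\theta$ for $\theta\in\mathcal N_k$ and all $k$. Put $\|L\|_{\mathcal F}=\sup_{F\in\mathcal F}|L(F)|$. The cells in use are disjoint, an atom has $O(f_0)$ kinks in $\mathcal T$, and $Kh\le\varepsilon^2$. Hence (13)–(15) give
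$$\|L_{\mathbf e}\|_{\mathcal F}\le C\|\mathbf e\|_\infty,\qquad\|\Phi(L_{\mathbf e})-\mathbf e\|_\infty\le C\varepsilon\|\mathbf e\|_\infty . \tag{16}$$

Define a target vector $\boldsymbol\pi$ whose $k$-th block begins with $\ell(a_k)+\varepsilon w_k$. If $r\ge2$, the rest of the block is $\nabla_{\mathbf z}\ell(|x|)$ at $\mathbf z=\mathbf 0$. If $r=1$, the targets for the three complex test functions are $ha_k\ell'(a_k)$, $0$, and $2\varepsilon$. By (15),
$$\|\boldsymbol\pi-\Phi(L_\star)\|_\infty=O(\varepsilon). \tag{17}$$

### D. From functionals to samples

We construct $L(F)=\sum_i\mu_iF(t_i)$ such that
$$\Phi(L)=\boldsymbol\pi,\quad\|L-L_\star\|_{\mathcal F}\le C\varepsilon,\quad\|\boldsymbol\mu\|_1\le CKh^{-r},\quad\|\boldsymbol\mu\|^2\le\frac{CKh^{-2r-1}}p . \tag{18}$$
It will also have the support and sign properties stated for $L_\star$ at the end of Part B.

*Case (U).* The functionals already consist of point evaluations at the samples. They use $O(pKh)$ samples, with weights $O(\tau h^{-r}/f_0)=O(h^{-r-1}/p)$. By (16), (17), and a Neumann series, there is $\mathbf e$ with $\|\mathbf e\|_\infty=O(\varepsilon)$ and $\Phi(L_\star+L_{\mathbf e})=\boldsymbol\pi$. Take $L=L_\star+L_{\mathbf e}$.

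*Case (R).* We use the golfing scheme of Gross [17], which was applied to continuous dictionaries in [10].

Let $L'$ be $L_\star$ or a fixed $L_{\mathbf e}$ with $\|\mathbf e\|_\infty\le1$. It has a density $D(t)=O(h^{-r-1})$, supported on a set of measure $O(Kh)$. Given a batch of $n$ samples, let $\hat L'$ put weight $D(t_i)/n$ on each.

The class $\mathcal F$ is uniformly bounded. Its infinite families are Lipschitz in $\theta$ or $\mathbf z$, so it has an $\varepsilon h^{r+1}$-net in the supremum norm of size $O((K+W)(\varepsilon h^{r+1})^{-3})$. Passing to the net changes $L'(F)$ and $\hat L'(F)$ by $O(\varepsilon)$.

Apply Bernstein's inequality on the net, with variance $O(Kh^{-2r-1})$, and Chernoff's bound to the number of samples in the cells. If $n\ge C_\varepsilon KM^{2r+1}\log(MW/\delta')$, where $C_\varepsilon$ may depend on $\varepsilon$, then with probability at least $1-\delta'$,
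$$\|\hat L'-L'\|_{\mathcal F}\le C\varepsilon,\quad\|\hat L'\|_1\le CKh^{-r},\quad\|\hat L'\|_2^2\le\frac{CKh^{-2r-1}}n . \tag{19}$$
The last two norms are those of the weight vector.

Let $N=\lceil\log_2(14K)\rceil$. Take disjoint batches $m=0,\dots,N$ of sizes
$$n_m=\Big\lfloor\frac p4\Big(2^{-m}+\frac1{N+1}\Big)\Big\rfloor .$$
Form $\hat L_\star$ on batch $0$ and put $\mathbf e^\circ=\boldsymbol\pi-\Phi(\hat L_\star)$. For any $\mathbf e$, set $\mathbf e^{(0)}=\mathbf e$ and
$$\mathbf e^{(m)}=\mathbf e^{(m-1)}-\Phi\big(\hat L_{\mathbf e^{(m-1)}}\big),\qquad A\mathbf e=\sum_{m=1}^N\hat L_{\mathbf e^{(m-1)}},$$
where step $m$ uses batch $m$. The maps $A$ and $\mathbf R:\mathbf e\mapsto\mathbf e^{(N)}$ are linear, and $\Phi(A\mathbf e)=(\mathbf I-\mathbf R)\mathbf e$.

Apply (19) to $L_\star$. Apply it also, conditionally on the earlier batches, to each step of the runs that start from $\mathbf e^\circ$ and from the coordinate vectors. These are $O(KN)$ applications. By (R), all succeed with probability at least $1-\delta/(5K)$.

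On this event, $\|\mathbf e^\circ\|_\infty=O(\varepsilon)$. By (16) and (19), every run satisfies $\|\mathbf e^{(m)}\|_\infty\le2^{-m}\|\mathbf e\|_\infty$. Since $n_m\ge c2^{-m}p$, summing over $m$ shows that each of these starting vectors satisfies $\|\mathbf R\mathbf e\|_1\le\|\mathbf e\|_\infty/2$ and
$$\|A\mathbf e\|_{\mathcal F}+\frac{\|A\mathbf e\|_1}{Kh^{-r}}+\frac{\|A\mathbf e\|_2}{\sqrt{Kh^{-2r-1}/p}}\le C\|\mathbf e\|_\infty . \tag{20}$$
In particular, $\mathbf R$ has operator norm at most $1/2$ on $\ell_1$. The vector $\tilde{\mathbf e}=(\mathbf I-\mathbf R)^{-1}\mathbf R\mathbf e^\circ$ therefore obeys $\|\tilde{\mathbf e}\|_1\le\|\mathbf e^\circ\|_\infty$. Take
$$L=\hat L_\star+A\mathbf e^\circ+A\tilde{\mathbf e}.$$
Then $\Phi(L)=\boldsymbol\pi$. Expanding $\tilde{\mathbf e}$ in coordinate vectors and using (19) and (20) gives the rest of (18).

In both cases the corrections are supported on $\mathcal O$, so the support and sign properties are preserved. It remains to verify (5) for $q(\theta)=L(\psi_\theta)$. Equality at the sources follows from $\Phi(L)=\boldsymbol\pi$.

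### E. The certificate away from the sources

Let $\theta\in\Theta$ lie in no $\mathcal N_l$, and let $f_k$ be a source frequency nearest to $f$. By (13) and $(\ast)$,
$$L_\star(\psi_\theta)=\ell(a_k)\Big(\frac s{s_k}\Big)^r\Sigma+O(\varepsilon),\qquad\Sigma=\frac1{|\Xi_k|}\sum\varsigma\varsigma'(\iota\iota')^{r+1}H_0(v'), \tag{21}$$
where the sum runs over the kinks of $\theta$ in cells of $\Xi_k$. Admissibility gives
$$\ell(a_k)(s/s_k)^r\le\tfrac53\,\ell(a). \tag{22}$$
We show that $L_\star(\psi_\theta)\le\ell(a)-c$.

If $a\le1$ or $\alpha\le2h$, then $s=O(h)$ and $L_\star(\psi_\theta)=O(\varepsilon)$. This suffices because $\ell(a)\ge\lambda$. Otherwise, the two ends of a saturation interval of $\theta$ cannot lie in one cell. Call such an interval *matched* if its ends lie in the cells at the two ends of a saturation interval of source $k$ with the same sign. There are three cases.

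*1) $|f-f_k|\ge C_1h$.* If the constant $C_1$ is large enough, Lemma 2 gives $\Sigma\le1/2$.

*2) No saturation interval meeting $\mathcal T$ is matched.* Suppose that both ends of such an interval lie in cells of $\Xi_k$. The cells are consecutive, because the interval has length $2\alpha/\omega<(\pi-2h)/\omega_k$. If they bound a saturation interval of the opposite sign, both terms in (21) are nonpositive. If they bound an unsaturated interval, their signs $\varsigma$ differ while $\iota\iota'=-1$ for both, so the two terms have opposite signs. Each interval thus contributes at most $1$ to the sum. At most $2f+2$ intervals meet $\mathcal T$, so $\Sigma\le1/2+O(\varepsilon)$.

In both of these cases, (22) gives $L_\star(\psi_\theta)\le\frac56\ell(a)+O(\varepsilon)$.

*3) $|f-f_k|<C_1h$ and some interval meeting $\mathcal T$ is matched.* Compare (10) for $\theta$ and $\theta_k$ at the two ends of that interval. This gives $\alpha-\alpha_k=O(h)$ and $\phi-\phi_k=O(h)$ modulo $2\pi$. Hence $\mathbf z=O(1)$ and $\ell(a_k)(s/s_k)^r=\ell(a)+O(h)$.

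The only kink of $\theta$ that can lie in the cell of $\xi$ is now the one in (11), and it enters (21) with a plus sign. Since $\|\mathbf z\|>1/4$, the vector $\bar{\mathbf z}=\mathbf z/(4\|\mathbf z\|)$ satisfies
$$H_0(\mathbf b_\xi^T\mathbf z)\le1-(\mathbf b_\xi^T\bar{\mathbf z})^2 .$$
The average of $\mathbf b_\xi\mathbf b_\xi^T$ over $\Xi_k$ is $\operatorname{diag}(1,1,1/12)+O(\varepsilon)$. Therefore $\Sigma\le1-c$, which proves the claim in this case too.

By (18), $q(\theta)\le\ell(a)-c+O(\varepsilon)$. For small $\varepsilon$, this is (5) outside the $\mathcal N_k$.

### F. The certificate near the sources

Let $\theta\in\mathcal N_k$, and suppose first that $r\ge2$. Since $L$ is supported on $\mathcal O$, the function
$$\mathbf z\mapsto\ell(|x|)+\varepsilon w_k-q(\theta)$$
is smooth. It vanishes with its gradient at $\mathbf 0$ because $\Phi(L)=\boldsymbol\pi$. By (14) and (18), its Hessian is $2\ell(a_k)\mathbf G_k+O(\varepsilon)\succeq c\mathbf I$ throughout $\mathcal N_k$. The function is therefore at least $c\|\mathbf z\|^2\ge c\|\theta-\theta_k\|^2$, as required.

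Now suppose that $r=1$. For every sample,
$$\mu_i\big[\psi_\theta(t_i)-\psi_{\theta_k}(t_i)\big]\le\mu_i\,\mathbb I(|u_{\theta_k}(t_i)|<1)\big[u_\theta(t_i)-u_{\theta_k}(t_i)\big].$$
Outside the cores of source $k$, this is an equality. In a core of sign $\varsigma$, we have $\varsigma\mu_i\ge0$, and both $\varsigma u_\theta$ and $\varsigma u_{\theta_k}$ are $1+O(h)$. The inequality then follows from the concavity of $\rho$ on $[-1,\infty)$. Summing over $i$ gives
$$q(\theta)\le q(\theta_k)+\operatorname{Re}\Big[\frac x{x_k}U(\omega)-U(\omega_k)\Big],\qquad U(\omega)=\sum_i\mu_i\,\mathbb I(|u_{\theta_k}(t_i)|<1)\,x_ke^{j\omega t_i}.$$

The interpolation conditions state that
$$U(\omega_k)=a_k\ell'(a_k),\qquad U'(\omega_k)=0,\qquad U''(\omega_k)=-2\varepsilon/h .$$
By (18), $|U'''|\le CK/h$. Since $|\omega-\omega_k|\le Ch$ and $K\le\varepsilon^2/h$, Taylor's theorem gives
$$U(\omega)=a_k\ell'(a_k)-\frac\varepsilon h\big(1+O(\varepsilon)\big)(\omega-\omega_k)^2 .$$
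Using $x/x_k=1+O(h)$, we obtain
$$q(\theta)\le\varepsilon w_k+\Big[\ell(a_k)+a_k\ell'(a_k)\Big(\operatorname{Re}\frac x{x_k}-1\Big)\Big]-\frac{\varepsilon}{2h}(\omega-\omega_k)^2 .$$
The bracket is the tangent plane at $x_k$ of $\ell(|x|)=\lambda+\kappa|x|+|x|^2$. It is therefore at most $\ell(|x|)-|x-x_k|^2$. As $\varepsilon/h\ge1$, this proves (5) on $\mathcal N_k$.

Finally, fix $\varepsilon$ small enough for all the preceding steps. Then $h=\varepsilon^2/M$ turns the last bound in (18) into $\|\boldsymbol\mu\|^2\le CKM^{2r+1}/p$. ∎
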